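# THE PRICE OF CALIBRATION: SMOOTH REPRESENTATIONS, GRAM DEVIATION, AND BLIND LINEAR PROBES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nested polynomial probes can be read as measurements of Hermite-degree energy when the Gram deviation $\rho_k$ of a representation is small. Trained encoders often miss this condition by a wide margin. We ask what it costs to meet it. For whitened $d$-dimensional encoders of any closed $m$-dimensional manifold, we determine the exact large-$d$ trade-off between the mean squared Jacobian and $\rho_2/d$. The smoothest encoders necessarily have $\rho_2\ge(1/2-o(1))d$. The trade-off also determines what probes report. On every asymptotically optimal encoder, the mean linear $R^2$ on the slowest-varying targets is asymptotically $\min\{1,(m+4)\rho_2/(2d)\}$, while the mean quadratic $R^2$ tends to one. Linear probes therefore begin to fail at $\rho_2=2d/(m+4)$. Finally, for every $k\ge2$, reaching $\rho_k<1$ requires a mean squared Jacobian of order $d^{2k/m}$ per coordinate, and this order is attained. Calibrating a smooth representation can thus create the gap between linear and quadratic probes that the calibration was meant to interpret.

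## 1 INTRODUCTION

When a linear probe fails and a quadratic probe succeeds, it is tempting to conclude that there is something quadratic about the target. The order spectrum of Anonymous (2027) makes such statements precise. Under a Gaussian representation, the gains of nested polynomial probes are the target's Hermite-degree energies. Off the Gaussian, the discrepancy is bounded using an approximation residual and a label-free quantity, the Gram deviation $\rho_k$. That paper calls the regime $\rho_k<1$ admissible.

Its pendulum experiment contains two unexplained observations. A two-dimensional state is encoded in 32 dimensions, and the Gaussian regularizer SIGReg (Balestriero & LeCun, 2025) leaves the empirical $\rho_2$ above six. Moreover, the encoders with smaller $\rho_2$ are those on which linear probes fail and quadratic probes succeed. This raises a question about the condition itself: *how smooth can a representation with a given Gram deviation be, and what do probes see on the smoothest ones?*

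We answer it in two steps. First, we show that linear probe scores bound $\rho_2$ from below, and we construct encoders that attain the bound. This gives the **calibration frontier** in closed form. After normalization, it depends on the data manifold only through its dimension.

Second, we show that lying on the frontier forces the probe scores. Linear recovery of slow targets is complete above a critical Gram deviation and falls in proportion to $\rho_2$ below it. Quadratic recovery stays complete, although no target appears in the optimization problem.

Sections 2–4 develop these results. Section 5 treats the admissible regime at every degree, and Section 6 returns to the pendulum. Sections 7 and 8 discuss earlier work and limitations. All proofs are in the appendix.

## 2 The Calibration Frontier

In this section, we define the trade-off and state the inequality that governs it.

**Preliminaries:** Let $X$ be uniform on a smooth, connected, closed Riemannian manifold $\mathcal M$ of dimension $m\ge1$ and volume one. An encoder is a map $\phi\in H^1(\mathcal M;\mathbb R^d)$, and its representation is $Z=\phi(X)$. Its *roughness* is

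$$\mathcal D(\phi)=\frac1d\sum_{i=1}^d\mathbb E|\nabla\phi_i(X)|^2 .$$

If two views differ by a diffusion step of duration $t$, the alignment loss per coordinate is $2t\mathcal D(\phi)+o(t)$.

Let $\gamma=\mathcal N(0,I_d)$, and let $\Phi_{\le k}$ list the $\gamma$-orthonormal Hermite polynomials of degree at most $k$. Following Anonymous (2027), set

$$G_k=\mathbb E[\Phi_{\le k}(Z)\Phi_{\le k}(Z)^{\mathsf T}],\qquad \rho_k=\|G_k-I\|_{\rm op},$$

with $\rho_k=\infty$ if the moments do not exist. For a centered target $Y=f(Z)$, let $s_k$ be the squared $L^2(\gamma)$ norm of the degree-$k$ Hermite component of $f$, divided by $\operatorname{Var}Y$. Let $\Delta_k$ be the gain in optimal population $R^2$ from degree $k-1$ to degree $k$. If $f$ is a polynomial of degree at most $k$ and $\rho_k<1$, their Proposition 2 gives $|\Delta_k-s_k|\le\rho_ks_k$.

Our targets are the *modes* $e_0=1,e_1,e_2,\dots$, a real orthonormal basis of Laplacian eigenfunctions with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. For $j\ge1$, write $R^2_{\le k}(j)$ for the optimal score of a degree-$k$ probe on $e_j(X)$. Its average over a range of $j$ is the expected score on a uniformly random unit combination of those modes.

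An encoder is *whitened* if $\mathbb EZ=0$ and $\mathbb EZZ^{\mathsf T}=I_d$. Parseval's identity then gives

$$\sum_{j\ge1}R^2_{\le1}(j)=d,\qquad \mathcal D(\phi)=\frac1d\sum_{j\ge1}\lambda_jR^2_{\le1}(j).\tag{1}$$

Hence $(e_1,\dots,e_d)$ is a smoothest whitened encoder. By Weyl's law its roughness is asymptotic to $\frac m{m+2}\lambda_d$, which has order $d^{2/m}$. Throughout, $d\to\infty$ with $\mathcal M$ fixed.

**Definition 1** (Calibration frontier)**.** *For $\theta>0$, let*

$$F_d(\theta)=\lambda_d^{-1}\inf\{\mathcal D(\phi):\phi\text{ is whitened and }\rho_2\le\theta d\}.$$

*A sequence of whitened encoders is $\theta$-optimal if $\rho_2\le(\theta+o(1))d$ and $\mathcal D/\lambda_d\le F_d(\theta)+o(1)$.*

**Proposition 1.** *Consider whitened encoders with $\rho_2\le(\theta+o(1))d$. For every piecewise continuous, compactly supported $g$ on $[0,\infty)$,*

$$\limsup_{d\to\infty}\Big|\frac1d\sum_{j\ge1}g(j/d)\,R^2_{\le1}(j)\Big|\le\Big(2\theta\int_0^\infty g^2\Big)^{1/2}.\tag{2}$$

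No bound on roughness is assumed. Taking $g=\mathbf 1_{[0,1]}$, the mean linear score on the first $d$ modes is at most $\sqrt{2\theta}+o(1)$. The reason is that linear access to slow targets makes nearby inputs have large inner products, and the quadratic block of $G_2$ registers their squares. The proof is in Appendix B.

## 3 Computing the Frontier

Think of $r(u)$ as the average linear score of modes with index near $ud$. Equations 1 and 2 lead to the problem

$$\text{minimize }\int_0^\infty u^{2/m}r(u)\,du\quad\text{subject to}\quad0\le r\le1,\quad\int r=1,\quad\int r^2\le2\theta.\tag{3}$$

For $0<\theta<1/2$, its unique solution is

$$r_\theta(u)=\min\Big\{1,\ \alpha\big(1-(u/U)^{2/m}\big)_+\Big\},$$

where $\alpha$ and $U$ are determined by $\int r_\theta=1$ and $\int r_\theta^2=2\theta$. For $\theta=1/2$, the solution is $r_\theta=\mathbf 1_{[0,1]}$ and we set $U=1$. If $\theta\le2/(m+4)$, then

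$$\alpha=\frac{(m+4)\theta}{2},\qquad U=\frac{m+2}{(m+4)\theta}.\tag{4}$$

For $2/(m+4)<\theta<1/2$, we have $\alpha>1$.

**Theorem 1.** *For $0<\theta\le1/2$, $F_d(\theta)$ converges to $F(\theta)=\int_0^\infty u^{2/m}r_\theta(u)\,du$. In particular,*

$$F(\theta)=\frac m{m+4}\left(\frac{m+2}{(m+4)\,\theta}\right)^{2/m}\qquad\text{for }\theta\le\frac2{m+4}.\tag{5}$$

The value $F(1/2)=m/(m+2)$ is the minimum under whitening alone, and $F(\theta)$ is strictly larger for $\theta<1/2$. Every asymptotically smoothest whitened encoder therefore has $\rho_2\ge(1/2-o(1))d$. A Gram deviation proportional to the width is a necessary feature of successful slow-feature learning in this setting.

The proof is in Appendix C. To attain the frontier, we split the modes into bands and keep a random subspace of each band, of relative dimension approximately $r_\theta$.

## 4 Probes on the Frontier

Theorem 1 describes the optimal value. The next result describes every sequence of encoders that approaches it.

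**Theorem 2.** *Let $0<\theta\le1/2$. Every $\theta$-optimal sequence has the following properties.*

*(a) For each $V>0$,*
$$\frac1d\sum_{1\le j\le Vd}R^2_{\le1}(j)\longrightarrow\int_0^Vr_\theta(u)\,du.$$

*(b) Quadratic probes recover almost all of the first $2^mUd$ modes:*
$$\frac1d\sum_{1\le j\le2^mUd}\big(1-R^2_{\le2}(j)\big)\longrightarrow0.$$

*(c) For large $d$, some polynomial target of pure Hermite degree two has $\Delta_2/s_2\ge cd$, where $c>0$ depends only on $m$ and $\theta$.*

Average the scores over the first $\varepsilon d$ modes, let $d\to\infty$, and then let $\varepsilon\to0$. Parts (a) and (b) give

$$\text{linear }R^2\to\min\Big\{1,\frac{(m+4)\theta}2\Big\},\qquad\text{quadratic }R^2\to1.\tag{6}$$

For small $\theta$, nearly all of a typical slow target's variance is thus recovered at degree two. This holds for random combinations of modes, so the pattern does not indicate any special structure in the target. Part (c) shows that the large Gram deviation reflects a real miscalibration, even when the approximation residual is zero. Table 1 illustrates the case of surfaces.

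Table 1: Limiting values on the frontier for $m=2$.

| $\theta$ | Roughness $F(\theta)/F(1/2)$ | Linear $R^2$ on slowest modes | Modes covered by Theorem 2(b) |
|---|---|---|---|
| $1/2$ | $1$ | $1$ | $4d$ |
| $1/3$ | $4/3$ | $1$ | $8d$ |
| $1/10$ | $40/9$ | $0.3$ | $80d/3$ |
| $1/100$ | $400/9$ | $0.03$ | $800d/3$ |

Part (b) is the least expected, since Definition 1 does not reward quadratic recovery. Optimality determines the kernel $\langle\phi(x),\phi(y)\rangle^2$ for nearby $x$ and $y$, and this local part already exhausts the Gram budget. The rest of the kernel is nonnegative, so it must be negligible on the relevant modes. The range of the kernel consists of quadratic readouts and can then be identified. Appendix D gives the proof.

## 5 The Admissible Regime

We now lower the Gram deviation below one, at any degree and without assuming whitening.

**Theorem 3.** *Fix $k\ge2$ and $0<\rho<1$. There are constants $c,C>0$, depending only on $\mathcal M$ and $k$, such that the following hold for large $d$.*

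*(a) Every encoder with $\rho_k<1$ has $\mathcal D\ge c\,d^{2k/m}$.*

*(b) Some Lipschitz encoder has $\rho_k\le\rho$ and $\mathcal D\le C(d^k/\rho^2)^{2/m}$.*

*(c) Every encoder with $\rho_k\le\rho$ satisfies $\sum_{j=1}^JR^2_{\le1}(j)\le CJ^{1/k}/(1-\rho)$ for all $J\ge1$.*

A low-dimensional support therefore does not rule out admissibility. However, each additional degree multiplies the necessary roughness by a factor of order $d^{2/m}$. By part (c), the mean linear score on the first $J$ modes is then $O(J^{1/k-1})$, however wide the encoder is. The proof is in Appendix E.

## 6 Calibration in JEPA

Anonymous (2027) leaves open whether its large Gram deviations reflect a general limitation of projection-based regularizers. Theorem 3 gives such a limitation when the prediction loss is modeled by roughness. For a fixed finite measure $w$ on $\mathbb R$ and a uniform unit vector $v$, the population SIGReg loss is

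$$\operatorname{SIG}(\phi)=\mathbb E_v\int\big|\mathbb E_Xe^{it\langle v,Z\rangle}-e^{-t^2/2}\big|^2\,w(dt).$$

**Corollary 1.** *Let $k\ge2$, $\beta\ge1$, and let $d$ be large. If an encoder with $\rho_k<1$ comes within a factor two of the infimum of $\mathcal D+\beta\operatorname{SIG}$, then $\beta\ge c\,d^{k(m+2)/m}$, where $c>0$ depends only on $\mathcal M$, $k$ and $w$.*

For $m=k=2$, the regularizer weight must grow at least as $d^4$.

For $m=2$ and $d=32$, the transition in equation 6 is at $\rho_2\approx10.7$. The reported moment-control encoders have empirical deviations of 10.7–11.2 and mean linear $R^2$ above 0.88. The SIGReg encoders have deviations of 6.2–8.7, linear $R^2$ near 0.03, and quadratic $R^2$ near 0.99.

The scale of the deviations and the direction of the effect agree with our results. The size of the linear drop does not, since equation 6 would give 0.58–0.82. That experiment uses a small width, a learned predictor and a single target, and its encoders need not lie on the frontier.

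## 7 Related Work

The Gram deviation and its role in probing are due to Anonymous (2027). In one dimension, Wu (2026) shows that a small Hermite Gram deviation requires a large support radius. Without the Gram constraint, Definition 1 is the problem solved by slow feature analysis and Laplacian eigenmaps (Wiskott & Sejnowski, 2002; Belkin & Niyogi, 2003). Klindt et al. (2026) and Nicollier et al. (2026) prove linear recovery when the representation is constrained to match the latent distribution. We study representations much wider than the latent space. Das & Chaudhari (2026) show that SIGReg detects anisotropy weakly and competes with alignment through embedding magnitudes. Ehler et al. (2019) and Kobayashi et al. (2024) approximate measures by pushforwards of bounded length or Sobolev norm, in kernel and transport distances. To our knowledge, neither the trade-off with $\rho_k$ nor its consequences for probes have been determined before.

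The closest mathematical precedents are in additive number theory. For a Fourier encoder of a torus, $\rho_2$ is about half the largest number of ways to write a nonzero frequency as a difference of two encoder frequencies. Proposition 1 extends the windowing argument of Erdős & Turán (1941) for Sidon sets to arbitrary whitened encoders on manifolds. Passing between such sets and density profiles by random selection appears in Cilleruelo et al. (2010). Parts (a) and (c) of Theorem 3 adapt Rudin's (1960) bound for $\Lambda(p)$ sets, which gives the same exponents for characters on the circle. The uncapped solution of problem 3 is the kernel of Epanechnikov (1969), and the cap $r\le1$ is used as in Li & Yau (1983).

## 8 Conclusion

For wide encoders of low-dimensional data, a small Gram deviation costs both smoothness and linear accessibility. We determined these costs exactly along the frontier when $\rho_2$ is proportional to the width, and found the optimal order of roughness for $\rho_k<1$. On the frontier, a failed linear probe together with a successful quadratic probe is the typical outcome once $\rho_2/d$ is small.

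Our results are asymptotic and concern population probes with uniform data on a closed manifold. They describe averages over modes, so a particular target can be exceptional. We have not determined the leading constant when $\rho_2=o(d)$, or the exact frontier for $k\ge3$.

## AI USE AND REPRODUCIBILITY STATEMENT

An AI model produced the results and the text. The proofs have not been machine-checked. No experiments were run, and the measurements in Section 6 are quoted from Anonymous (2027).

## REFERENCES

Anonymous. When linear probes go blind: The order spectrum of learned representations. Submission to ICLR, 2027.

R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Computation*, 15, 2003.

I. Chavel. *Eigenvalues in Riemannian Geometry*. Academic Press, 1984.

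J. Cilleruelo, I. Ruzsa, and C. Vinuesa. Generalized Sidon sets. *Advances in Mathematics*, 225, 2010.

R. Das and P. Chaudhari. LeJEPA features are not isotropic, and should not be. arXiv:2611.31216, 2026.

M. Ehler, M. Gräf, S. Neumayer, and G. Steidl. Curve based approximation of measures on manifolds by discrepancy minimization. arXiv:1910.06124, 2019.

V. A. Epanechnikov. Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications*, 14, 1969.

P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16, 1941.

L. Hörmander. The spectral function of an elliptic operator. *Acta Mathematica*, 121, 1968.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

F. Kobayashi, J. Hayase, and Y.-H. Kim. Monge–Kantorovich fitting with Sobolev budgets. arXiv:2409.16541, 2024.

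P. Li and S.-T. Yau. On the Schrödinger equation and the eigenvalue problem. *Communications in Mathematical Physics*, 88, 1983.

P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 156, 1986.

L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, and G. Facciolo. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

W. Rudin. Trigonometric series with gaps. *Journal of Mathematics and Mechanics*, 9, 1960.

K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices*, 2018. arXiv:1606.03557.

L. Wiskott and T. Sejnowski. Slow feature analysis: Unsupervised learning of invariances. *Neural Computation*, 14, 2002.

S. Wu. Spectral graph neural networks with Hermite polynomials: A comprehensive study. arXiv:2609.28979, 2026.

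## A Kernel Estimates

We identify a kernel on $\mathcal M\times\mathcal M$ with its integral operator and write $\|\cdot\|_p$ for its $L^p$ norm. Thus $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Outside integrals, juxtaposition means composition and $\odot$ means pointwise product. Schur's test bounds the operator norm of a symmetric kernel $A$ by $\sup_x\int|A(x,y)|\,dy$.

Let $H_t=\sum_je^{-t\lambda_j}e_j\otimes e_j$ be the heat kernel. It is positive and its rows integrate to one. Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. We use three classical facts (Chavel, 1984; Li & Yau, 1986; Hörmander, 1968).

- **(H1)** As $t\to0$, $(4\pi t)^{m/2}H_t(x,y)-e^{-\operatorname{dist}(x,y)^2/4t}\to0$ uniformly in $x,y$.
- **(H2)** For $0<t\le1$, $c\,e^{-C\operatorname{dist}(x,y)^2/t}\le t^{m/2}H_t(x,y)\le Ce^{-c\operatorname{dist}(x,y)^2/t}$.
- **(W)** As $\lambda\to\infty$, $\sum_{\lambda_j\le\lambda}e_j(x)^2\sim\omega_m(2\pi)^{-m}\lambda^{m/2}$ uniformly in $x$.

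Put $u_j=(\lambda_j/\lambda_d)^{m/2}$. By (W), $u_j-j/d\to0$ uniformly for $j=O(d)$. We may therefore replace $j/d$ by $u_j$ in Proposition 1 and Theorem 2.

Let $\mathcal G$ be the class of piecewise continuous functions on $[0,\infty)$ bounded in absolute value by some $Ce^{-cu^{2/m}}$. For $g\in\mathcal G$, put $T_g=\sum_jg(u_j)\,e_j\otimes e_j$. By (W) and Cauchy–Schwarz,

$$\frac{T_g(x,x)}d\to\int g\ \text{ uniformly},\qquad\frac{\|T_g\|_2^2}d\to\int g^2,\qquad\frac{\|T_g\|_\infty}d\le\int|g|+o(1).\tag{7}$$

Define radial convolution by

$$(g*g')(|\xi|^m)=\omega_m^{-1}\int_{\mathbb R^m}g(|\eta|^m)\,g'(|\xi-\eta|^m)\,d\eta .$$

The map $\eta\mapsto|\eta|^m$ sends $d\eta/\omega_m$ to Lebesgue measure. Hence Young's inequality holds for $*$, and $g*g$ is a continuous member of $\mathcal G$ with $(g*g)(0)=\int g^2$. Finally, let $\Omega_L=\{(x,y):\operatorname{dist}(x,y)\le L\lambda_d^{-1/2}\}$.

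**Lemma 1.** *For $g\in\mathcal G$:*

*(i) $\lim_{L\to\infty}\limsup_{d\to\infty}d^{-1}\iint_{\Omega_L^c}T_g(x,y)^2=0$;*

*(ii) $\|T_g\odot T_g-d\,T_{g*g}\|_2=o(d^{3/2})$.*

*Proof.* Let $g_a(u)=e^{-au^{2/m}}$ and $M_a=\int g_a=\omega_m^{-1}(\pi/a)^{m/2}$. Then $T_{g_a}=H_{a/\lambda_d}$. By (H1) and (W), uniformly in $x,y$,

$$T_{g_a}(x,y)=d\big(M_ae^{-\lambda_d\operatorname{dist}(x,y)^2/4a}+o(1)\big).$$

Since $\|T_{g_a}\|_1=1$, this proves (i) for $g_a$.

With $1/a''=1/a+1/a'$, we have $g_a*g_{a'}=M_{a+a'}g_{a''}$ and $M_{a+a'}M_{a''}=M_aM_{a'}$. The kernel $T_{g_a}\odot T_{g_{a'}}-d\,T_{g_a*g_{a'}}$ therefore has supremum norm $o(d^2)$. Its $L^1$ norm is $O(d)$, so its $L^2$ norm is $o(d^{3/2})$. Both claims follow for finite linear combinations $\tilde g$ of the $g_a$.

These combinations approximate any $g\in\mathcal G$ in $L^1$ and $L^2$ simultaneously. To see this, reduce to continuous compactly supported $g$, and approximate $g/g_1$ uniformly by polynomials in $g_1$. Claim (i) passes to the limit by equation 7. So does (ii), using

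$$\|T_g\odot T_g-T_{\tilde g}\odot T_{\tilde g}\|_2\le\|T_{g+\tilde g}\|_\infty\|T_{g-\tilde g}\|_2,\qquad\|g*g-\tilde g*\tilde g\|_2\le\|g+\tilde g\|_1\|g-\tilde g\|_2.\qquad\square$$

For a whitened encoder with $\rho_2<\infty$, define

$$\kappa(x,y)=\langle\phi(x),\phi(y)\rangle,\qquad K=\kappa\odot\kappa,\qquad\Lambda=\sup\{\langle f,Kf\rangle:f\perp1,\ \|f\|=1\}.$$

The operator $\kappa$ is the orthogonal projection onto the span of the coordinates of $\phi$. Thus $\langle e_j,\kappa e_j\rangle=R^2_{\le1}(j)$ and $\langle1,K1\rangle=\|\kappa\|_2^2=d$. The operator $K$ is positive semidefinite, and its range consists of quadratic polynomials in $\phi$.

**Lemma 2.** $|\rho_2-\Lambda/2|\le1$.

*Proof.* By duality, $\lambda_{\max}(G_2)$ is the supremum over unit $f\in L^2(\mathcal M)$ of

$$|\mathbb E[f\,\Phi_{\le2}(Z)]|^2=(\mathbb Ef)^2+|\mathbb E[fZ]|^2+\tfrac12\|\mathbb E[f(ZZ^{\mathsf T}-I)]\|_F^2 .$$

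By Bessel's inequality, the first two terms sum to at most one. By whitening, the third is $\frac12\langle f_0,Kf_0\rangle$ with $f_0=f-\mathbb Ef$. Hence $\Lambda/2\le\lambda_{\max}(G_2)\le1+\Lambda/2$. Since $G_2\succeq0$, the claim follows. □

## B Proof of Proposition 1

Take $t=\lambda_d^{-1/2}$. Then

$$\iint\kappa(x,y)^2H_t(x,y)=\sum_{j\ge0}e^{-t\lambda_j}\langle e_j,Ke_j\rangle\le d+\Lambda\operatorname{tr}H_t .$$

By (H1), $\operatorname{tr}H_t\to\infty$, and $H_t(x,y)/\operatorname{tr}H_t\to1$ uniformly on $\Omega_L$ for fixed $L$. The integrand is nonnegative, so Lemma 2 gives

$$\iint_{\Omega_L}\kappa^2\le(2\theta+o(1))\,d .\tag{8}$$

Now $\sum_{j\ge1}g(u_j)R^2_{\le1}(j)=\iint\kappa\,T_g$. Applying Cauchy–Schwarz on $\Omega_L$ and on its complement gives

$$\Big|\iint\kappa\,T_g\Big|\le\sqrt{(2\theta+o(1))d}\;\|T_g\|_2+\sqrt d\,\Big(\iint_{\Omega_L^c}T_g^2\Big)^{1/2}.$$

Divide by $d$, let $d\to\infty$, and then let $L\to\infty$. Equation 7 and Lemma 1(i) finish the proof. □

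## C Proof of Theorem 1

### C.1 The variational problem

For each $\alpha>0$, choose $U$ so that $r=\min\{1,\alpha(1-(u/U)^{2/m})_+\}$ has integral one. Then $\int r^2$ is continuous in $\alpha$, with limits $0$ and $1$ at $\alpha=0$ and $\alpha=\infty$. So $r_\theta$ exists for $0<\theta<1/2$. For $\alpha\le1$, direct integration gives

$$\int r=\frac{2\alpha U}{m+2},\qquad\int r^2=\frac{8\alpha^2U}{(m+2)(m+4)},\qquad\int u^{2/m}r=\frac{2m\,\alpha\,U^{1+2/m}}{(m+2)(m+4)}.$$

These yield equation 4 and the value in equation 5. They also show that $\alpha>1$ when $\theta>2/(m+4)$.

For each $u$, the value $r_\theta(u)$ is the unique minimizer over $s\in[0,1]$ of

$$(u^{2/m}-U^{2/m})\,s+\frac{U^{2/m}}{2\alpha}\,s^2 .$$

Any feasible $r$ has $\int r=\int r_\theta$ and $\int r^2\le\int r_\theta^2$. Integrating in $u$ therefore shows that $r_\theta$ uniquely solves problem 3. For $\theta=1/2$, integrate the inequality $(u^{2/m}-1)(r-\mathbf 1_{[0,1]})\ge0$ instead.

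### C.2 Lower bound

Consider whitened encoders with $\rho_2\le(\theta+o(1))d$ and bounded $\mathcal D/\lambda_d$. By equation 1,

$$\nu_d=\frac1d\sum_{j\ge1}R^2_{\le1}(j)\,\delta_{u_j}$$

is a probability measure with $\int u^{2/m}d\nu_d=\mathcal D/\lambda_d$. The family is therefore tight. It is dominated by $d^{-1}\sum_j\delta_{u_j}$, which converges vaguely to Lebesgue measure.

Every subsequential limit thus has a density $r$ with $0\le r\le1$ and $\int r=1$. Proposition 1 and duality give $\int r^2\le2\theta$. Along the subsequence,

$$\liminf\mathcal D/\lambda_d\ge\int u^{2/m}r\ge F(\theta).\tag{9}$$

### C.3 Construction

Fix $\varepsilon>0$. Replace $r_\theta(u)$ by $\eta r_\theta(\eta u)$ with $\eta<1$ close to one. Then average it over a fine partition of $(0,U/\eta]$ into intervals $I_\ell$. The resulting step function $r$ has values $r_\ell\in(0,1)$ and satisfies

$$\int r=1,\qquad\int r^2<2\theta,\qquad\sum_\ell r_\ell|I_\ell|\sup_{u\in I_\ell}u^{2/m}\le F(\theta)+\varepsilon .$$

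Let $\psi_\ell(x)=(e_j(x))_{u_j\in I_\ell}\in\mathbb R^{n_\ell}$. By equation 7, $|\psi_\ell(x)|^2\sim n_\ell\sim|I_\ell|d$ uniformly in $x$. Choose integers $q_\ell$ with $\sum q_\ell=d$ and $q_\ell/n_\ell\to r_\ell$. Let $\Pi_\ell$ be independent, uniformly random orthogonal projections of rank $q_\ell$ in $\mathbb R^{n_\ell}$. Then

$$\kappa(x,y)=\sum_\ell\psi_\ell(x)^{\mathsf T}\Pi_\ell\,\psi_\ell(y)$$

is the kernel of a whitened encoder with $\mathcal D/\lambda_d\le F(\theta)+\varepsilon+o(1)$.

It remains to bound $\Lambda$. Put $\bar\kappa=\mathbb E\kappa=\sum_\ell(q_\ell/n_\ell)T_{\mathbf 1_{I_\ell}}$ and $\Xi=(\kappa-\bar\kappa)/\sqrt d$. Put $\sigma^2=\sum_\ell|I_\ell|r_\ell(1-r_\ell)$ and $W(x,y)=\Xi(x,y)^2-\sigma^2$. Expand the square of $\bar\kappa+\sqrt d\,\Xi$. Since constant kernels annihilate $1^\perp$,

$$\Lambda\le\|\bar\kappa\odot\bar\kappa\|_{\rm op}+2\sqrt d\,\|\bar\kappa\odot\Xi\|_{\rm op}+d\,\|W\|_{\rm op}.\tag{10}$$

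*Fluctuations of one band.* Drop the index $\ell$, write $r_*\in(0,1)$ for the limit of $q/n$, and put $\zeta(v,v')=\sqrt n\,v^{\mathsf T}(\Pi-\frac qnI)v'$.

For unit vectors, every moment of $\zeta$ is bounded uniformly in $n$. Indeed, polarization reduces this to $v=v'$. In that case $v^{\mathsf T}\Pi v$ is distributed as a 2-Lipschitz function of a uniform point on the sphere, and concentration applies.

For orthonormal $v_1,\dots,v_4$, rotation invariance shows that the matrix $(\zeta(v_i,v_j))$ has the law of

$$\sqrt n\,(S_1+S_2)^{-1/2}\Big[\Big(1-\frac qn\Big)S_1-\frac qnS_2\Big](S_1+S_2)^{-1/2}.$$

Here $S_1,S_2$ are independent $4\times4$ standard Wishart matrices with $q$ and $n-q$ degrees of freedom. Since $(S_1+S_2)/n\to I$, the central limit theorem shows that the entries with $i<j$ converge to independent $\mathcal N(0,r_*(1-r_*))$ variables. By bilinearity and the moment bound, the same holds for asymptotically orthonormal vectors.

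*Third term of equation 10.* All moments of $\Xi(x,y)$ are bounded uniformly in $x,y,d$. Also $\iint\langle\psi_\ell(x),\psi_\ell(y)\rangle^2=n_\ell$. So outside a set of quadruples $(x_1,\dots,x_4)$ of measure $o(1)$, the normalized vectors $\psi_\ell(x_i)/|\psi_\ell(x_i)|$ have pairwise inner products at most $d^{-1/4}$ in absolute value, for every $\ell$.

Along any sequence of such quadruples, the variables $\Xi(x_i,x_j)$ with $i<j$ converge to independent $\mathcal N(0,\sigma^2)$ variables. Uniform integrability gives

$$\mathbb E\|W\|_{\rm op}^4\le\int\mathbb E\big[W(x_1,x_2)W(x_2,x_3)W(x_3,x_4)W(x_4,x_1)\big]\,dx_1\cdots dx_4\longrightarrow0 .$$

*Second term.* Let $A(x,y)=|\bar\kappa(x,y)|$. By Schur's test and equation 7, its restriction to $\Omega_L$ has operator norm $O(L^m)$. Lemma 1(i) controls the Hilbert–Schmidt norm of the remainder, so $\|A\|_{\rm op}=o(\sqrt d)$. The moment bound now gives

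$$\mathbb E\|\bar\kappa\odot\Xi\|_{\rm op}^4\le\mathbb E\operatorname{tr}(\bar\kappa\odot\Xi)^4\le C\operatorname{tr}A^4\le C\|A\|_{\rm op}^2\|A\|_2^2=o(d^2).$$

*First term.* Schur's test gives

$$\|\bar\kappa\odot\bar\kappa\|_{\rm op}\le\sup_x\sum_\ell(q_\ell/n_\ell)^2|\psi_\ell(x)|^2=d\Big(\int r^2+o(1)\Big).$$

Thus $\Lambda/d\le\int r^2+o(1)$ in probability. Since $\int r^2<2\theta$, Lemma 2 gives $\rho_2\le\theta d$ with probability tending to one. Hence $\limsup F_d(\theta)\le F(\theta)+\varepsilon$. Together with equation 9, this proves the theorem. □

## D Proof of Theorem 2

**Part (a).** By Theorem 1, equality holds in equation 9 for a $\theta$-optimal sequence. By uniqueness, every subsequential limit of $\nu_d$ has density $r_\theta$. This proves (a).

**Part (b).** In this section, put $\bar\kappa=T_{r_\theta}$, $\bar K=\bar\kappa\odot\bar\kappa$ and $b=r_\theta*r_\theta$. The function $b$ is continuous, is positive on $[0,2^mU)$, and has $b(0)=2\theta$. Split $K$ into the pointwise nonnegative kernels

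$$K_1=\min(K,\bar K),\qquad K_2=K-K_1 .$$

*Step 1: identifying $K_1$.* By the convergence of $\nu_d$ and equation 7, both $\iint\kappa\bar\kappa$ and $\iint\bar\kappa^2$ equal $(2\theta+o(1))d$. Expanding the square and using equation 8, Lemma 1(i) and $\|\kappa\|_2^2=d$, we obtain

$$\lim_{L\to\infty}\limsup_{d\to\infty}\frac1d\iint_{\Omega_L}(\kappa-\bar\kappa)^2=0 .$$

Moreover,

$$\|\bar K-K_1\|_1\le\|\kappa+\bar\kappa\|_2\Big(\iint_{\Omega_L}(\kappa-\bar\kappa)^2\Big)^{1/2}+\iint_{\Omega_L^c}\bar\kappa^2 ,$$

so $\|\bar K-K_1\|_1=o(d)$. Since $0\le\bar K-K_1\le\bar K\le Cd^2$ pointwise, the $L^2$ norm is $o(d^{3/2})$. Lemma 1(ii) then gives

$$\|K_1-d\,T_b\|_2=o(d^{3/2}).\tag{11}$$

*Step 2: bounding $K_2$ on very slow modes.* Positive semidefiniteness gives $\|K\|_{\rm op}\le\Lambda+d$. So $K$ differs from its compression to $1^\perp$ by an operator of rank at most two and norm $O(d)$. Consequently, $\|KH_t\|_2\le\Lambda\|H_t\|_2+O(d)$.

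The kernels of $K_1H_t$ and $K_2H_t$ are nonnegative, so

$$\|K_2H_t\|_2^2\le\|KH_t\|_2^2-\|K_1H_t\|_2^2 .$$

Put $s=1/\lambda_d$ and $t=as$, with $a$ fixed. Equations 7 and 11, together with $\Lambda\le(b(0)+o(1))d$, give

$$\limsup_{d\to\infty}d^{-3}\|K_2H_{as}\|_2^2\le\int_0^\infty\big(b(0)^2-b(u)^2\big)e^{-2au^{2/m}}\,du .\tag{12}$$

Since $b$ is bounded and continuous at zero, the right side is $o(a^{-m/2})$ as $a\to\infty$.

*Step 3: passing to modes of index $O(d)$.* For each sufficiently large $a$ and then large $d$, (H2) gives $H_{2s}\le Ca^{m/2}H_{2as}$ pointwise, with $C$ independent of $a$. The composition $K_2K_2$ has a nonnegative kernel. Therefore

$$\|K_2H_s\|_2^2=\iint(K_2K_2)(x,y)\,H_{2s}(x,y)\le Ca^{m/2}\|K_2H_{as}\|_2^2 .$$

Using equation 12 and letting $a\to\infty$, we find $\|K_2H_s\|_2=o(d^{3/2})$. With equation 11, this yields

$$\|(K-d\,T_b)H_s\|_2=o(d^{3/2}).\tag{13}$$

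*Step 4: reading off the scores.* Let $Q$ be the orthogonal projection onto the polynomials in $\phi$ of degree at most two. Then $(I-Q)K=0$, so equation 13 implies $\|(I-Q)T_bH_s\|_2^2=o(d)$. Written out, this is

$$\sum_{j\ge1}b(u_j)^2e^{-2u_j^{2/m}}\big(1-R^2_{\le2}(j)\big)=o(d).$$

The weights are bounded away from zero for $u_j\le2^mU-\varepsilon$. There are $(\varepsilon+o(1))d$ remaining indices up to $2^mUd$. Letting $\varepsilon\to0$ proves (b).

**Part (c).** The functions in $\operatorname{span}\{e_j:1\le j\le3d/2\}$ that are orthogonal to every coordinate of $\phi$ form a space of dimension at least $d/2-1$. By equation 13, the restriction of $K-d\,T_b$ to this space has Hilbert–Schmidt norm $o(d^{3/2})$. The space therefore contains a unit $f$ with $\|(K-d\,T_b)f\|=o(d)$. Since $2^mU\ge2$, positivity of $b$ gives $\langle f,Kf\rangle\ge2cd$.

By the identity in Lemma 2, some $p$ of pure Hermite degree two has $\|p\|_{L^2(\gamma)}=1$ and $\langle f,p\circ\phi\rangle^2=\frac12\langle f,Kf\rangle$. The target $Y=p(Z)$ is centered by whitening, and $s_2\operatorname{Var}Y=1$. Its affine residual has squared norm $\Delta_2\operatorname{Var}Y$. Because $f$ is orthogonal to all affine readouts, this is at least $\langle f,p\circ\phi\rangle^2\ge cd$. □

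## E Proof of Theorem 3 and Corollary 1

**Parts (a) and (c).** Suppose $\rho_k<1$. For every unit vector $v$, we have $\mathbb E\langle v,Z\rangle^{2k}\le2(2k-1)!!$. Jensen's inequality gives

$$\langle v,H_t\phi(x)\rangle^{2k}\le\|H_t\|_\infty\,\mathbb E\langle v,Z\rangle^{2k}\le C(1+t^{-m/2}).$$

Maximize over $v$ for each $x$, take $k$-th roots, and integrate. With $\hat\phi_j=\int e_j\phi\in\mathbb R^d$, we get

$$\sum_{j\ge0}e^{-2t\lambda_j}|\hat\phi_j|^2\le C(1+t^{-m/2})^{1/k}.\tag{14}$$

The polynomials $1$ and $(|z|^2-d)/\sqrt{2d}$ are $\gamma$-orthonormal. Hence $\mathbb E|Z|^2\ge d-\sqrt{2d}\ge d/2$ for $d\ge8$. Using $e^{-x}\ge1-x$, the left side of equation 14 is at least $d/2-2td\mathcal D$. Taking $t=1/(8+8\mathcal D)$ gives $d/4\le C(1+\mathcal D)^{m/(2k)}$, which proves (a).

If $\rho_k\le\rho$, then $\mathbb E(\langle v,Z\rangle+v_0)^2\ge(1-\rho)|v|^2$ for all $v$ and $v_0$. Hence $R^2_{\le1}(j)\le|\hat\phi_j|^2/(1-\rho)$. Equation 14 with $t=1/\lambda_J$, together with (W), proves (c).

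**Part (b).** We use Corollary 2 of Tikhomirov (2018). Let $V_1,\dots,V_N$ be independent copies of a centered isotropic vector in $\mathbb R^n$, with $N\ge2n$ and $\mathbb E\langle V_1,v\rangle^8\le B$ for all unit $v$. Then, with probability at least $1-1/n$,

$$\Big\|\frac1N\sum_iV_iV_i^{\mathsf T}-I\Big\|_{\rm op}\le C_B\Big(\frac{\max_i|V_i|^2}N+\sqrt{\frac nN}\Big).$$

Let $\Gamma_1,\Gamma_2,\dots$ be independent with law $\gamma$, and let $n=\binom{d+k}k$. Take $V_i=\pm\Phi_{\le k}(\Gamma_i)$ with independent fair signs. Gaussian hypercontractivity allows $B=7^{4k}$ (O'Donnell, 2014). Put $W_i=V_iV_i^{\mathsf T}-I$.

Since $|\Phi_{\le k}(z)|^2\le C(d+|z|^2)^k$, we have $\mathbb E\max_i|V_i|^2\le Cn$ for $N\le e^d$. Also $\mathbb E\|N^{-1}\sum W_i\|_F^2\le Cn^2/N$. Applying Cauchy–Schwarz on the exceptional event gives

$$\mathbb E\Big\|\frac1N\sum_{i\le N}W_i\Big\|_{\rm op}\le C\sqrt{n/N}\qquad(2n\le N\le e^d).\tag{15}$$

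For small $\delta$, take a maximal $\delta$-separated set $x_1,\dots,x_N$ in $\mathcal M$, so that $N$ has order $\delta^{-m}$. Define

$$\chi_i(x)=\big(2-\operatorname{dist}(x,x_i)/\delta\big)_+,\qquad\phi(x)=\frac{\sum_i\chi_i(x)\Gamma_i}{\big(\sum_i\chi_i(x)^2\big)^{1/2}}.\tag{16}$$

The denominator is at least one and the supports have bounded overlap, so $\mathbb E\mathcal D\le C\delta^{-2}$. Each $\phi(x)$ has law $\gamma$. Values at points with pairwise distances at least $4\delta$ are independent.

The Voronoi cells of the $x_i$ have radius at most $\delta$ and volumes $p_i\le C/N$. Color them with a bounded number of colors so that centers of the same color are more than $6\delta$ apart.

The contribution of one color class $\mathcal I$ to $G_k-I$ is an average over choices of one point in each of its cells. For each fixed choice, the corresponding matrix has the law of $\sum_{i\in\mathcal I}p_iW_i$. The expected norm of this sum is convex in the weights, and adding independent centered terms cannot decrease it. It is therefore at most $(C/N)\,\mathbb E\|\sum_{i\le N}W_i\|_{\rm op}$.

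Summing over colors and using equation 15 gives $\mathbb E\rho_k\le C\sqrt{n/N}$. Choose $\delta^{-m}$ to be a large constant multiple of $n/\rho^2$, so that $\mathbb E\rho_k\le\rho/3$. By Markov's inequality, some realization has both $\rho_k\le\rho$ and $\mathcal D\le3C\delta^{-2}$. This proves (b). □

**Corollary 1.** For the random encoder in equation 16, the variable $\int e^{it\langle v,\phi(x)\rangle}dx$ has mean $e^{-t^2/2}$. Its variance is at most $C\delta^m$, because the integrand is bounded and its values at distance at least $4\delta$ are independent. Therefore

$$\inf_\phi\,(\mathcal D+\beta\operatorname{SIG})\le C(\delta^{-2}+\beta\delta^m).$$

Taking $\delta$ to be a small constant multiple of $\beta^{-1/(m+2)}$ bounds the infimum by $C\beta^{2/(m+2)}$. An encoder as in the corollary then satisfies $c\,d^{2k/m}\le\mathcal D\le2C\beta^{2/(m+2)}$ by Theorem 3(a). Rearranging gives the claim. □
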